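# A short proof of the weak oracle property for treatment assignment with smooth hinge loss

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A linear treatment assignment rule can be estimated by minimising a response-weighted smooth hinge loss with a LASSO penalty. Liu, Shao, and Yu (2017) stated that this estimator selects the correct covariates and is consistent in the maximum norm. We give a short, self-contained proof based on one deviation bound and one change of variables. With the population score as the coordinate, the estimator is found by minimising over a cube, and no Taylor remainder or fixed-point theorem is needed. The printed theorem is false as it stands, because it has no lower bound on the tuning parameter. We prove it under a weaker lower bound than the original argument uses, and with a smaller failure probability. An example shows that this bound cannot be relaxed by more than a constant factor.

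**KEYWORDS**

Irrepresentable condition; LASSO; outcome weighted learning; population score; variable selection

## 1. Introduction

When patients differ in their response to a treatment, it is useful to know which of their many covariates should guide the treatment decision. Zhao, Zeng, Rush, and Kosorok (2012) treated the search for an assignment rule as a weighted classification problem with the hinge loss, and Xu et al. (2015) used the logistic loss. Liu, Shao, and Yu (2017) combined the smooth hinge loss of Rennie (2005) with a LASSO penalty. Their main result, Theorem 3.1, is a weak oracle property in the sense of Lv and Fan (2009).

The usual route to such a result is to solve the optimality equations for the active covariates, and then to check the inactive ones by an irrepresentable condition (Wainwright, 2009; Zhao & Yu, 2006). For a nonquadratic loss, the equations are first linearised. The remainder is controlled by smoothness of the Hessian (Fan & Lv, 2011; Li, Scarlett, Ravikumar, & Cevher, 2014), and a root is often obtained from Brouwer's theorem (Ravikumar, Wainwright, Raskutti, & Yu, 2011; van de Geer, 2014). The smooth hinge loss lacks this smoothness, since its second derivative jumps. The argument of Liu et al. (2017), the only one we know for their theorem, is closest to that of Fan and Lv (2011). It uses four deviation events, two Taylor expansions and Miranda's existence theorem.

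Our aim is to remove the linearisation. The two matrices bounded in the assumptions of Liu et al. (2017) are Jacobians of the coefficient vector and of the inactive score, regarded as functions of the active score. In that coordinate, both bounds can simply be integrated. Section 2 states the two propositions that make up the proof. Section 3 gives the theorem and explains the correction to its statement. Section 4 shows by example that the correction is necessary. The Appendix contains the proofs.

## 2. Target function, scores, and change of variables

Let $(Y_i,T_i,X_i)$, $i=1,\dots,n$, be independent copies of $(Y,T,X)$. Here $Y\ge0$ is the response, $T\in\{-1,1\}$ is the treatment, and $X\in\mathbb R^p$ is a covariate vector independent of $T$. The probability $\pi=P(T=1)\in(0,1)$ is fixed, and $\hat\pi$ is the corresponding sample proportion. Put

$$
W=\frac{Y}{T\pi+(1-T)/2},\qquad \hat W_i=\frac{Y_i}{T_i\hat\pi+(1-T_i)/2}.
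$$

For an integer $k\ge1$, the smooth hinge loss $h_k$ vanishes on $[1,\infty)$ and has derivative

$$
\dot h_k(z)=\begin{cases}-1,& z\le0,\\ z^k-1,&0<z<1,\\ 0,&z\ge1.\end{cases}
$$

Thus $h_k$ is convex, $|\dot h_k|\le1$, and $\dot h_k$ is $k$-Lipschitz. Let $\beta_k^*$ minimise $R_k(\beta)=E\{Wh_k(TX'\beta)\}$. It is estimated by

$$
\hat\beta_k\in\operatorname*{argmin}_\beta\{\hat R_k(\beta)+\lambda_n\|\beta\|_1\},\qquad
\hat R_k(\beta)=\frac1n\sum_i\hat W_ih_k(T_iX_i'\beta).\tag{1}
$$

Let $I$ be the support of $\beta_k^*$, let $s=|I|$, and let $d$ be the smallest absolute value of a non-zero component of $\beta_k^*$. The subscripts $I$, $0$ and $(j)$ select the components in $I$, those outside $I$, and the $j$th one. Write $\beta_k^*=(\delta^*,0)$ with $\delta^*\in\mathbb R^s$, and for a constant $\gamma>0$ let

$$
\mathcal N_0=\{\delta\in\mathbb R^s:\|\delta-\delta^*\|_\infty\le n^{-\gamma}\}.
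$$

The population and sample scores are the gradients of $R_k$ and $\hat R_k$ at $(\delta,0)$:

$$
S(\delta)=E\{W\dot h_k(TX_I'\delta)TX\},\qquad
\hat S(\delta)=\frac1n\sum_i\hat W_i\dot h_k(T_iX_{iI}'\delta)T_iX_i .
$$

Both take values in $\mathbb R^p$, and $S(\delta^*)=0$. The first proposition is the only probabilistic step.

**Proposition 2.1:** *Suppose that $Y\le M$, that $Ee^{tX_{(j)}}\le e^{ct^2/2}$ for all $j$ and $t$, and that $ksn^{-\gamma}\le1$, $p\to\infty$ and $\log p=o(n)$. There is a constant $K=K(c,M,\pi)$ such that, for all large $n$, with probability at least $1-1/p$,*

$$
\max_{\delta\in\mathcal N_0}\|\hat S(\delta)-S(\delta)\|_\infty\le K\sqrt{(\log p)/n}.
$$

The method is symmetrisation and contraction (Ledoux & Talagrand, 1991), which van de Geer (2008) used for the LASSO and Foster, Sekhari, and Sridharan (2018) used for gradients. We prove the required inequality directly, treating one sign at a time as in Meir and Zhang (2003).

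For $\delta\in\mathcal N_0$, define

$$
H_I(\delta)=E\{W\ddot h_k(TX_I'\delta)X_IX_I'\},\qquad
H_0(\delta)=E\{W\ddot h_k(TX_I'\delta)X_0X_I'\}.
$$

These expressions presuppose that $TX_I'\delta$ almost surely avoids the corners of $\dot h_k$. By dominated convergence, $S_I$ and $S_0$ are then continuously differentiable with Jacobians $H_I$ and $H_0$. Our results also hold if atoms at the corners are allowed and $\ddot h_k$ is defined there by convention, as shown at the end of the Appendix.

When $H_I$ is invertible on $\mathcal N_0$, put

$$
B_n=\sup_{\mathcal N_0}\|H_I^{-1}\|_\infty,\qquad \rho_n=\sup_{\mathcal N_0}\|H_0H_I^{-1}\|_\infty ,
$$

where the matrix norm is the largest absolute row sum. The second proposition is deterministic.

**Proposition 2.2:** *Suppose that $\|\hat S-S\|_\infty\le\eta$ on $\mathcal N_0$, that $\rho_n<1$, and that*

$$
2\eta\le(1-\rho_n)\lambda_n,\qquad 2B_n\lambda_n<n^{-\gamma}<d.\tag{2}
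$$

*Then (1) has a solution $(\hat\delta,0)$ with $\operatorname{sign}(\hat\delta)=\operatorname{sign}(\delta^*)$ and $\|\hat\delta-\delta^*\|_\infty\le2B_n\lambda_n$.*

The proof minimises the penalised target function over a cube in the variable $v=S_I(\delta)$. From every point of this cube, a step against the gradient of the target function stays in the cube, so the gradient vanishes at the minimum. Inverting a map along segments goes back to Hadamard (1906), and taking gradient steps in such a variable is the idea of mirror descent (Nemirovsky & Yudin, 1983). Our contribution is to use them in place of the expansions and the fixed-point theorem.

## 3. Smooth hinge loss and weak oracle property

Conditions (C1)–(C5) below are those of Liu et al. (2017).

**Theorem 3.1 (Weak oracle property):** *Suppose that, for constants $c$, $M$, $\alpha_p$, $\alpha_s$, $\alpha_d$ and $\xi$:*

(C1) *$\max_jEe^{tX_{(j)}}\le e^{ct^2/2}$ for all $t$.*

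(C2) *$0\le Y\le M$.*

(C3) *$\log p\asymp n^{1-2\alpha_p}$, $s\asymp n^{\alpha_s}$ and $d\asymp n^{-\alpha_d}$, with $0<\alpha_s<\gamma<\alpha_p<1/2$ and $0<\alpha_d<\gamma$.*

(C4) *$\max_{\delta_1,\delta_2\in\mathcal N_0}\|H_0(\delta_1)H_I(\delta_2)^{-1}\|_\infty<1$ and $B_n=O(b_n)$, with $b_n=o(n^{1/2-\gamma}/\sqrt{\log n})$.*

(C5) *$k\asymp n^\xi$, with $\xi<\gamma-\alpha_s$.*

*Let $K$ be the constant of Proposition 2.1, and let*

$$
(1-\rho_n)\lambda_n\ge2K\sqrt{(\log p)/n},\qquad \lambda_nb_n=o(n^{-\gamma}).\tag{3}
$$

*Then, for all large $n$, with probability at least $1-1/p$, problem (1) has a solution $\hat\beta_k$ such that*

(a) *(sparsity) $\hat\beta_k$ and $\beta_k^*$ have the same support;*

(b) *($L_\infty$ consistency) $\|\hat\beta_k-\beta_k^*\|_\infty\le n^{-\gamma}$.*

The only changed hypothesis is the first half of (3). Liu et al. (2017) print $\lambda_n=o(n^{-\alpha_p}\sqrt{\log n})$, whereas the last part of their proof uses the reverse relation

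$$
n^{-\alpha_p}\sqrt{\log n}=o(\lambda_n).\tag{4}
$$

That part also needs the first maximum in (C4) to stay away from one as $n$ grows. Section 4 shows that their statement fails if either repair is omitted. The next result contains their theorem with both repairs.

**Corollary 3.1:** *Suppose that (C1)–(C5) hold, $\limsup\rho_n<1$, $\lambda_nb_n=o(n^{-\gamma})$ and $n^{\alpha_p}\lambda_n\to\infty$. Then, for all large $n$, a solution satisfying (a) and (b) exists with probability greater than*

$$
1-4\{s/n+(p-s)e^{-n^{1-2\alpha_p}\log n}\}.
$$

The requirement $n^{\alpha_p}\lambda_n\to\infty$ is weaker than (4). It also admits part of the printed range, for example $\lambda_n=n^{-\alpha_p}(\log n)^{1/4}$.

The new proof settles three points left open in the original argument. That argument applies tail bounds for a fixed coefficient vector at a data-dependent one, whereas Proposition 2.1 is uniform. It uses a single intermediate point in the mean value theorem for a vector-valued map, a step we do not need. Finally, it works with $\pi$, whereas we treat the estimator (1) with $\hat\pi$.

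## 4. Example

Take $k=1$, $\pi=1/2$, $\gamma=0.2$, and

$$
s=\lceil n^{0.1}\rceil,\qquad d=n^{-0.1},\qquad p=\lceil\exp(n^{0.2})\rceil,
$$

so that $\alpha_p=0.4$. Let $\rho\in[0,1)$, possibly depending on $n$. Let $T,G,V_{s+1},\dots,V_p$ be uniform random signs and let $J$ be uniform on $\{1,\dots,s\}$, all independent. Define $X=TZ$, where

$$
Z_{(j)}=\begin{cases}G\,\mathbf 1\{J=j\},&j\le s,\\ \rho G/s+V_j,&j>s,\end{cases}
\qquad\text{and let}\qquad
Y=\begin{cases}1,&G=1,\\1-d,&G=-1.\end{cases}
$$

**Proposition 4.1:** *For large $n$, this model satisfies (C1)–(C5) with $b_n=s$ and $\rho_n=\rho$. If*

$$
0\le(1-\rho)\lambda_n\le\tfrac1{15}\sqrt{(\log p)/n},
$$

*then the probability that (1) has a solution satisfying (a) and (b) tends to zero.*

The choice $\rho=0$, $\lambda_n=n^{-1/2}$ meets every printed hypothesis of Liu et al. (2017), yet the conclusion fails. The choice $\rho=1-1/n$, $\lambda_n=n^{-0.35}$ shows that (4) alone does not repair the statement. More generally, under (C1)–(C5), the lower bound in (3) can be improved only in its constant. The proof of Theorem 3.1 does not use this example.

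## Appendix

### Proof of Proposition 2.1

Let $\pi_0=\min(\pi,1-\pi)$. By Hoeffding's inequality, $|\hat\pi-\pi|\le\pi_0/2$ except with probability at most $2e^{-n\pi_0^2/2}$. Condition on any $T_1,\dots,T_n$ with this property. The observations remain independent, the law of each $X_i$ is unchanged, and $\hat W_i\le2M/\pi_0$. Moreover $E\hat S=S$, because $\hat S$ is the sum of the two within-arm averages of $Y\dot h_k(TX_I'\delta)TX$ and $S$ is the sum of the two within-arm means.

Fix an index $j$ and a sign $\pm$. With all maxima taken over $\mathcal N_0$, put

$$
U_i=\pm\hat W_iT_iX_{i(j)},\qquad f_i(\delta)=U_i\dot h_k(T_iX_{iI}'\delta),\qquad D=\max\sum_i(f_i-Ef_i).
$$

Take independent copies $\tilde f_i$ and independent uniform signs $\epsilon_i$. For $t>0$, Jensen's inequality, the symmetry of $f_i-\tilde f_i$ and the convexity of the exponential give

$$
Ee^{tD/2}\le E\exp\Big\{\frac t2\max\sum_i\epsilon_i(f_i-\tilde f_i)\Big\}\le E\exp\Big\{t\max\sum_i\epsilon_if_i\Big\}.\tag{A1}
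$$

We now replace $f_i$ by the affine function $\ell_i(\delta)=kU_iX_{iI}'(\delta-\delta^*)$. For a continuous function $A$, let $m_\pm=\max(A\pm f_i)$ and $\bar m_\pm=\max(A\pm\ell_i)$. If $m_+$ and $m_-$ are attained at $a$ and $b$, the Lipschitz property of $\dot h_k$ gives

$$
m_++m_-\le A(a)+A(b)+|\ell_i(a)-\ell_i(b)|\le\bar m_++\bar m_- .
$$

Also $|m_+-m_-|\le2|U_i|$, since $|f_i|\le|U_i|$. Hence

$$
e^{tm_+}+e^{tm_-}\le2\cosh(tU_i)\,e^{t(m_++m_-)/2}\le\cosh(tU_i)\,(e^{t\bar m_+}+e^{t\bar m_-}).
$$

So, given the data and the other signs, replacing $f_i$ by $\ell_i$ on the right of (A1) costs at most a factor $\cosh(tU_i)$. Do this for $i=1,\dots,n$. Since $kn^{-\gamma}\le1/s$,

$$
\max\sum_i\epsilon_i\ell_i\le\frac1s\sum_{l\in I}\Big|\sum_i\epsilon_iU_iX_{i(l)}\Big| .
$$

Convexity, the bound $e^{|x|}\le2\cosh x$ and independence now yield

$$
Ee^{tD/2}\le\frac2s\sum_{l\in I}\prod_iE\{\cosh(tU_i)\cosh(tU_iX_{i(l)})\}.\tag{A2}
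$$

Each factor is at most $E\cosh(t\Gamma)$, where $\Gamma=(2M/\pi_0)(1+X_{(j)}^2+X_{(l)}^2)$. Every component of $X$ satisfies $P(X_{(j)}^2>x)\le2e^{-x/(2c)}$, so $Ee^{\tau\Gamma}\le2$ for some $\tau=\tau(c,M,\pi)>0$. Comparing power series gives $E\cosh(t\Gamma)\le1+t^2/\tau^2$ for $t\le\tau$. Thus (A2) is at most $2e^{nt^2/\tau^2}$.

Take $t=\sqrt{(\log p)/n}$, which tends to zero, and $K=6+2/\tau^2$. Markov's inequality gives $P(D>Knt)\le2p^{-3}$. Summing over the $2p$ choices of index and sign, the total failure probability is at most $4p^{-2}+2e^{-n\pi_0^2/2}$, which is below $1/p$ for large $n$. ∎

### Proof of Proposition 2.2

We drop the subscript $n$. The matrix $H_I$ is positive semidefinite and invertible, hence positive definite. Therefore $\{S_I(a)-S_I(b)\}'(a-b)>0$ for distinct $a,b\in\mathcal N_0$, and $S_I$ is injective there. By the inverse function theorem, it maps the interior of $\mathcal N_0$ onto an open set $\mathcal V\ni0$, with a continuously differentiable inverse $\phi$. The Jacobians are

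$$
\nabla\phi=H_I^{-1},\qquad\nabla(S_0\circ\phi)=H_0H_I^{-1}.\tag{A3}
$$

Whenever the segment from $0$ to $v$ lies in $\mathcal V$, integrating along it gives

$$
\|\phi(v)-\delta^*\|_\infty\le B\|v\|_\infty,\qquad\|S_0(\phi(v))\|_\infty\le\rho\|v\|_\infty.\tag{A4}
$$

This applies to every $v$ in the cube $Q=\{v:\|v\|_\infty\le\lambda+\eta\}$. Indeed, $\eta\le\lambda$, so before any first exit from $\mathcal V$, (A4) keeps the segment in $S_I(\{\delta:\|\delta-\delta^*\|_\infty\le2B\lambda\})$. By (2), this is a compact subset of $\mathcal V$, so there is no exit.

Let $\sigma=\operatorname{sign}(\delta^*)$ and $F(\delta)=\hat R_k(\delta,0)+\lambda\sigma'\delta$. Choose $\hat v$ minimising $F\circ\phi$ on $Q$, and put

$$
\hat\delta=\phi(\hat v),\qquad g=\nabla F(\hat\delta)=\hat S_I(\hat\delta)+\lambda\sigma .
$$

Then

$$
\hat v-g=S_I(\hat\delta)-\hat S_I(\hat\delta)-\lambda\sigma\in Q .
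$$

Since $Q$ is convex, the derivative of $F\circ\phi$ at $\hat v$ in the direction $-g$ is nonnegative. This derivative equals $-g'H_I(\hat\delta)^{-1}g$, so $g=0$.

By (A4) and (2), $\|\hat\delta-\delta^*\|_\infty\le2B\lambda<d$, and hence $\operatorname{sign}(\hat\delta)=\sigma$. We have obtained

$$
\hat S_I(\hat\delta)=-\lambda\operatorname{sign}(\hat\delta),\qquad
\|\hat S_0(\hat\delta)\|_\infty\le\rho(\lambda+\eta)+\eta\le\lambda .
$$

Thus zero is a subgradient of the convex function in (1) at $(\hat\delta,0)$, which is therefore a minimiser. ∎

### Proof of Theorem 3.1

For large $n$, (C3) and (C5) give $ksn^{-\gamma}\le1$ and $n^{-\gamma}<d$, while (C4) and (3) give $\rho_n<1$ and $2B_n\lambda_n<n^{-\gamma}$. On the event of Proposition 2.1, apply Proposition 2.2 with $\eta=K\sqrt{(\log p)/n}$. ∎

### Proof of Corollary 3.1

By (C3), $\sqrt{(\log p)/n}\asymp n^{-\alpha_p}$, so (3) holds for large $n$. Also $1/p<4s/n$ for large $n$. ∎

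### Proof of Proposition 4.1

The vector $Z$ is symmetric and independent of $T$, with components bounded by 2. Hence $X$ is independent of $T$ and satisfies (C1). For $\delta\in(0,1)^s$, direct calculation of the gradient of $R_1$ at $(\delta,0)$ gives

$$
S_{(l)}(\delta)=\frac{\delta_{(l)}-d}{s}\quad(l\le s),\qquad
S_{(j)}(\delta)=\frac\rho s\sum_{l\le s}S_{(l)}(\delta)\quad(j>s).
$$

Thus $(d,\dots,d,0,\dots,0)$ minimises $R_1$. It is the only minimiser, because the Hessian near it is the positive definite matrix $E(ZZ'\mid G=1)$. For large $n$ we have $\mathcal N_0\subset(0,1/2)^s$. On this set, $H_I$ is $1/s$ times the identity and every entry of $H_0$ is $\rho/s^2$. This gives (C4) with $b_n=s$ and $\rho_n=\rho$. The other conditions are immediate.

Condition on all $(T_i,G_i,J_i)$. A solution satisfying (a) and (b) has the form $(\hat\delta,0)$, where $\hat\delta\in\mathcal N_0$ and $\hat S_{(l)}(\hat\delta)=-\lambda_n$ for $l\le s$. These equations do not involve the $V_{ij}$, and we may assume that they have a root in $\mathcal N_0$.

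The numbers $a_i=\hat W_i\dot h_1(G_i\hat\delta_{(J_i)})$ do not depend on the choice of root. If $G_i=-1$, then $a_i=-\hat W_i$. If $G_i=1$, then equation $J_i$ is affine in $\hat\delta_{(J_i)}$ with positive slope. In both cases $|a_i|\ge1/2$. Optimality also requires $\hat S_{(j)}(\hat\delta)\ge-\lambda_n$ for every $j>s$, that is,

$$
\frac1n\sum_ia_iV_{ij}\ge-(1-\rho)\lambda_n.\tag{A5}
$$

We use a standard blocking argument (Montgomery-Smith, 1990). Split the observations into $m=\lfloor(\log p)/6\rfloor$ blocks, each of size at least $n/(2m)$. The sum $\zeta$ of $a_iV_{ij}$ over a block is symmetric, with $E\zeta^2\ge n/(8m)$ and $E\zeta^4\le3(E\zeta^2)^2$. The Paley–Zygmund inequality gives $P(\zeta^2\ge E\zeta^2/4)\ge3/16$, so

$$
P\{\zeta\le-\sqrt{n/(32m)}\}\ge3/32>e^{-3}.
$$

This happens in all blocks with probability at least $e^{-3m}\ge p^{-1/2}$. For large $n$ we have $m\ge(\log p)/7$, and the left side of (A5) is then at most

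$$
-\sqrt{m/(32n)}<-\tfrac1{15}\sqrt{(\log p)/n}.
$$

By independence over $j$, (A5) holds for all $j>s$ with probability at most $(1-p^{-1/2})^{p-s}\to0$. ∎

### Atoms at the corners

Suppose that $TX_I'\delta$ may have atoms at the corners of $\dot h_k$, and that $\ddot h_k$ is assigned arbitrary values there. Only the uses of differentiability in Proposition 2.2 need attention.

The map $S$ is Lipschitz. By Fubini's theorem, $P(X_I\ne0,\ TX_I'\delta\in\{0,1\})=0$ for almost every $\delta$. At such points $S_I$ and $S_0$ have Jacobians $H_I$ and $H_0$, and the eigenvalues of $H_I$ are at least $1/B$. Integration along almost every segment, followed by continuity, gives

$$
\{S_I(a)-S_I(b)\}'(a-b)\ge\|a-b\|_2^2/B,\qquad a,b\in\mathcal N_0.\tag{A6}
$$

Hence $S_I$ has a Lipschitz inverse $\phi$.

The set $\mathcal V$ is still open. To see this, let $a$ be interior to $\mathcal N_0$ and let $b$ minimise $R_k(\delta,0)-v'\delta$ on $\mathcal N_0$. Then $\{S_I(b)-v\}'(a-b)\ge0$, and (A6) gives $\|a-b\|_2\le B\|S_I(a)-v\|_2$. For $v$ near $S_I(a)$, the point $b$ is therefore interior, and $S_I(b)=v$.

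Since $S_I$ maps null sets to null sets, (A3) holds almost everywhere on $\mathcal V$. Integrating along almost every nearby parallel segment and passing to the limit gives (A4).

Finally, suppose that $g\ne0$, and put $u_t=\phi(\hat v-tg)-\phi(\hat v)$. As $t\downarrow0$ we have $\|u_t\|_2\asymp t$, and (A6) gives $g'u_t\le-\|u_t\|_2^2/(Bt)$. Therefore $F(\hat\delta+u_t)-F(\hat\delta)=g'u_t+o(t)<0$ for small $t$, contrary to the choice of $\hat v$. So $g=0$, and the rest of the proof is unchanged. ∎
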